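\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RHIG}{\mathrm{RHIG}}
\newcommand{\nbf}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Regret Bound for Receding Horizon\\ Inexact Gradient via a One-step Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smoothed online convex optimization with noisy predictions of future costs. Li and Li proved that, for their algorithm Receding Horizon Inexact Gradient (RHIG), the $k$-step-ahead prediction error enters the dynamic regret with a weight that decays exponentially in $k$. Their proof passes from costs to distances and back. We give a shorter proof that tracks the regret alone. One identity for Euclidean projections shows that each gradient iteration multiplies the regret by at most $1-\alpha\eta$ and adds at most $\eta/2$ times the squared gradient error, where $\eta$ is the stepsize and $\alpha$ is the strong convexity parameter. Unrolling this inequality proves the theorem under its original assumptions, with smaller constants and for a range of stepsizes. The new bound is attained by an example. Lastly, we derive consequences for time-varying environments and for correlated stochastic prediction errors.
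\end{abstract}

\section{Introduction}

In smoothed online convex optimization (SOCO), an agent chooses actions $x_1,\dots,x_T$ one at a time. At stage $t$ it pays a stage cost $f(x_t;\theta_t)$ and a switching cost $d(x_t,x_{t-1})$. Because moving is costly, a good action depends on parameters that have not yet been revealed, and the agent has only noisy forecasts of them.

Algorithms for this problem fall into two groups. Optimization-based methods, such as AFHC \cite{lin2012,chen2015} and CHC \cite{chen2016}, repeatedly solve multi-stage programs. Gradient-based methods, such as RHGD \cite{liquli} and the proximal algorithms of \cite{senapati}, take a few cheap steps per stage, and these were analyzed with exact predictions over a finite window. Li and Li \cite{lili} adapted RHGD to noisy predictions and called the result Receding Horizon Inexact Gradient (RHIG). Their main theorem, the general regret bound \cite[Theorem~1]{lili}, holds for arbitrary prediction errors and any initialization. All of their other upper bounds for RHIG are deduced from it.

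The only proof of this theorem known to us is the original one. It views RHIG as projected gradient descent with errors and prepares four supportive lemmas, including perturbed forms of strong convexity and smoothness. It then bounds the final regret by a distance to the optimum, derives a recursion for these distances, and bounds the initial distance by the initial regret. The theorem itself mentions no distances, which suggests a question: \textit{does the regret contract on its own?}

\nbf{Our contributions.} We show that it does, and obtain a self-contained proof of \cite[Theorem~1]{lili} from one identity and one chain of three inequalities (Appendix~\ref{app:main}). The gradient error is handled in a single place, by the following fact. If $K$ is closed and convex and $y\in K$, then
\begin{equation}\label{eq:idea}
\|\Pi_K[q]-p\|^2\le\|y-p\|^2+\|q-p\|^2\qquad\text{for all }p,q.
\end{equation}
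Thus projecting a wrong point $q$ in place of $p$ costs only the squared error. Since there is no cross term to absorb, smoothness and strong convexity are each used once, in unperturbed form. The perturbed inequalities, the distance recursion and both conversions between costs and distances are no longer needed.

The shorter proof also gives more (Theorem~\ref{thm:main}). Let $\alpha$ and $L$ be the strong convexity and smoothness parameters of the total cost. We allow every stepsize up to $1/L$, and we save a factor of at least $2L/\alpha$ in every term of the original bound. The resulting inequality can hold with equality (Proposition~\ref{prop:tight}).

Finally, we record two consequences, on the variation of the environment (Corollary~\ref{cor:ogd}) and on stochastic errors (Corollary~\ref{cor:stoch}). The analysis of restarted online gradient descent, the lower bound and the concentration bound in \cite{lili} are separate results, which we neither use nor reprove.

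\nbf{Additional related work:} The closest result to our one-step inequality (Lemma~\ref{lem:step}) is due to Friedlander and Schmidt \cite[Lemma~2.1]{fs}. It is the same inequality for unconstrained problems and stepsize $1/L$. Its proof substitutes the explicit formula for an unprojected step, so it does not cover the action constraints of SOCO. The device of testing a quadratic model on the segment from the iterate to the minimizer is taken from Nesterov's analysis of exact gradients \cite{nesterov}. Karimi, Nutini and Schmidt \cite{kns} obtain the factor $1-\alpha/L$ for exact proximal steps under a Polyak--{\L}ojasiewicz (PL) condition.

Several analyses allow both constraints and errors. Devolder, Glineur and Nesterov \cite{dgn} absorb the error into perturbed upper and lower quadratic models, and the proof in \cite{lili} has the same form. Schmidt, Le Roux and Bach \cite[Proposition~3]{slb} bound the distance to the minimizer. Under proximal PL conditions, Z.~Li and J.~Li \cite{zli} track function values for a variance-reduced method with stepsize $1/(6L)$. Kim, Madden and Dall'Anese \cite[Theorem~4.1]{kmd} track them with stepsize $1/L$, but a gradient error $\varepsilon$ costs them $2D\|\varepsilon\|$, where $D$ is the diameter of the domain. The RHIG bound needs a term that is quadratic in $\varepsilon$ and free of $D$, and \eqref{eq:idea} supplies one. Inequality \eqref{eq:idea} is elementary and we claim no priority for it. Our contribution is the proof obtained by combining it with Nesterov's device.

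\nbf{Notation:} $\|\cdot\|$ is the Euclidean norm and $\Pi_K$ is the Euclidean projection onto $K$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Bold letters stack the $T$ stages, as in $\bm x=(x_1,\dots,x_T)$. Empty sums are zero, and $0^0=1$.

\section{Problem Formulation}

The setting is that of \cite{lili}. The action set $\X\subseteq\R^n$ is closed and convex, $x_0\in\X$ is given, and the parameters $\theta_1,\dots,\theta_T$ lie in $\Theta\subseteq\R^m$. An action sequence $\bm x\in\X^T$ has total cost
\[
C(\bm x;\bm\theta)=\sum_{t=1}^T\big[f(x_t;\theta_t)+d(x_t,x_{t-1})\big].
\]

\nbf{Prediction models.} Write $\theta_{t\mid s}\in\Theta$ for the forecast of $\theta_t$ that is available after stage $s$, with $\theta_{t\mid t}=\theta_t$ and $\theta_{t\mid s}=\theta_{t\mid0}$ for $s<0$. The $k$-step-ahead errors are
\[
\delta_t(k)=\theta_t-\theta_{t\mid t-k},\qquad \bm\delta(k)=(\delta_1(k),\dots,\delta_T(k)).
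\]
In particular, $\bm\delta(k)=\bm\delta(T)$ for $k\ge T$. Outside Section~\ref{sec:stoch}, the errors are arbitrary.

\nbf{Protocols.} The functions $f$ and $d$ are known. At stage $t$ the agent sees $\theta_{t\mid t-1},\dots,\theta_{T\mid t-1}$, chooses $x_t$, and then learns $\theta_t$.

\nbf{Performance metrics.} Let $\bm x^*$ minimize $C(\cdot\,;\bm\theta)$ over $\X^T$. An algorithm $\mathcal A$ that plays $\bm x^{\mathcal A}$ has dynamic regret
\[
\Reg(\mathcal A)=C(\bm x^{\mathcal A};\bm\theta)-C(\bm x^*;\bm\theta)\ge0.
\]

We call a differentiable function $F$ \emph{$a$-strongly convex and $l$-smooth} on a convex set $K$, where $0\le a\le l$, if
\begin{equation}\label{eq:twosided}
\frac a2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac l2\|y-x\|^2\qquad\forall\,x,y\in K.
\end{equation}
The upper bound holds whenever $\nabla F$ is $l$-Lipschitz. The two assumptions of \cite[Theorem~1]{lili} are as follows.

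\begin{assumption}\label{ass:convex}
For each $\theta\in\Theta$, the function $f(\cdot\,;\theta)$ is $\alpha$-strongly convex and $l_f$-smooth on $\X$, with $\alpha>0$. The function $d$ is convex and $l_d$-smooth on $\X\times\X$.
\end{assumption}

\begin{assumption}\label{ass:lip}
$\|\nabla_xf(x;\theta)-\nabla_xf(x;\theta')\|\le h\|\theta-\theta'\|$ for all $x\in\X$ and $\theta,\theta'\in\Theta$.
\end{assumption}

\section{Receding Horizon Inexact Gradient (RHIG)}

This section recalls the algorithm and its offline interpretation. Both come from \cite{lili}, which builds on \cite{liquli}. The block of $\nabla_{\bm x}C(\bm x;\bm\theta)$ belonging to $x_\tau$ involves only one parameter and three consecutive actions:
\[
g_\tau(x_{\tau-1:\tau+1};\theta_\tau)=\nabla_{x_\tau}f(x_\tau;\theta_\tau)+\nabla_{x_\tau}d(x_\tau,x_{\tau-1})+\one_{(\tau<T)}\nabla_{x_\tau}d(x_{\tau+1},x_\tau).
\]
RHIG (Algorithm~\ref{alg:rhig}) takes a first guess $x_\tau(0)\in\X$ from an oracle $\phi$ and revises it $W$ times before playing it. Each revision uses the newest forecast of $\theta_\tau$. Stages $t\le0$ are carried out before play begins.

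\begin{algorithm}[ht]
\caption{RHIG \cite{lili}}\label{alg:rhig}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} integer $W\ge0$, stepsize $\eta$, oracle $\phi$. The action played at stage $t\ge1$ is $x_t(W)$.
\STATE Set $x_1(0)=x_0$, and $x_0(k)=x_0$ for all $k$.
\FOR{$t=2-W,\dots,T$}
\STATE If $t+W\le T$, obtain $x_{t+W}(0)$ from $\phi$.
\FOR{$\tau=\min(t+W-1,T)$ \textbf{downto} $\max(t,1)$}
\STATE With $k=t+W-\tau$, set $x_\tau(k)=\Pi_\X\big[x_\tau(k-1)-\eta\,g_\tau(x_{\tau-1:\tau+1}(k-1);\theta_{\tau\mid t-1})\big]$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The value $x_\tau(k)$ is computed at stage $t=\tau+k-W$, so the forecast it uses is $\theta_{\tau\mid t-1}=\theta_\tau-\delta_\tau(W-k+1)$. Projection onto $\X^T$ acts block by block. Grouping the updates by $k$ therefore gives
\begin{equation}\label{eq:pgd}
\bm x(k)=\Pi_{\X^T}\Big[\bm x(k-1)-\eta\nabla_{\bm x}C\big(\bm x(k-1);\bm\theta-\bm\delta(W-k+1)\big)\Big],\qquad1\le k\le W.
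\end{equation}
We write $\Reg(\phi)$ for the regret of $\bm x(0)$, while $\Reg(\RHIG)$ is the regret of $\bm x(W)$.

\section{General Regret Analysis}\label{sec:general}

We first transfer the assumptions to the total cost. These routine facts also appear in \cite{lili}, and we check them in Appendix~\ref{app:cost}.

\begin{lemma}\label{lem:cost}
Under Assumptions~\ref{ass:convex}--\ref{ass:lip}, $C(\cdot\,;\bm\theta)$ is $\alpha$-strongly convex and $L$-smooth on $\X^T$, where $L=l_f+2l_d$. Moreover, $\|\nabla_{\bm x}C(\bm x;\bm\theta)-\nabla_{\bm x}C(\bm x;\bm\theta')\|\le h\|\bm\theta-\bm\theta'\|$ for all $\bm x\in\X^T$ and $\bm\theta,\bm\theta'\in\Theta^T$.
\end{lemma}

\begin{theorem}[General regret bound]\label{thm:main}
Let Assumptions~\ref{ass:convex}--\ref{ass:lip} hold, let $0<\eta\le1/L$, and put $\rho_\eta=1-\alpha\eta$. For every $W\ge0$ and every oracle $\phi$,
\begin{equation}\label{eq:new}
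\Reg(\RHIG)\le\rho_\eta^W\,\Reg(\phi)+\frac{\eta h^2}{2}\sum_{k=1}^W\rho_\eta^{k-1}\|\bm\delta(k)\|^2.
\end{equation}
In particular, for $\eta=\frac1{2L}$, with $\rho=1-\frac\alpha{4L}$ and $\zeta=\frac{h^2}\alpha+\frac{h^2}{2L}$,
\begin{equation}\label{eq:old}
\Reg(\RHIG)\le\frac{2L}\alpha\rho^W\Reg(\phi)+\zeta\sum_{k=1}^{\min(W,T)}\rho^{k-1}\|\bm\delta(k)\|^2+\one_{(W>T)}\frac{\rho^T-\rho^W}{1-\rho}\,\zeta\|\bm\delta(T)\|^2.
\end{equation}
\end{theorem}

Inequality \eqref{eq:old} is exactly \cite[Theorem~1]{lili}. At the same stepsize, \eqref{eq:new} removes the prefactor $2L/\alpha$, divides $\zeta$ by $4L/\alpha+2$, and improves the decay factor from $1-\frac\alpha{4L}$ to $1-\frac\alpha{2L}$.

\nbf{The idea of the proof.} An exact projected gradient step minimizes a quadratic upper model of the cost. By \eqref{eq:idea}, a step with gradient error $\varepsilon$ minimizes \emph{the same} model to within $\frac\eta2\|\varepsilon\|^2$. Now move from the current point a fraction $\alpha\eta$ of the way to $\bm x^*$. For this fraction, the change in the upper model is exactly $\alpha\eta$ times the lower bound that strong convexity gives for the change in cost over the whole way. So the model drops by at least $\alpha\eta$ times the current regret.

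\nbf{Tightness.} No coefficient in \eqref{eq:new} can be lowered while the others are kept, because of the following example. It concerns RHIG only, and is not a lower bound for other algorithms.

\begin{proposition}[A case of equality]\label{prop:tight}
For all $0<\alpha\le l_f$, $l_d\ge0$, $h>0$, $T\ge1$, $W\ge0$ and $0<\eta\le1/L$, there are an instance satisfying Assumptions~\ref{ass:convex}--\ref{ass:lip} and an oracle $\phi$ such that \eqref{eq:new} is an equality, $\Reg(\phi)>0$, and $\bm\delta(k)\ne0$ for all $k\ge1$.
\end{proposition}

\nbf{An example of $\phi$: constant-stepsize OGD.} The one-step inequality behind Theorem~\ref{thm:main} can also bound $\Reg(\phi)$. Consider online gradient descent (OGD) run on the forecasts available in Line~4:
\begin{equation}\label{eq:ogd}
x_{t+1}(0)=\Pi_\X\Big[x_t(0)-\frac1{l_f}\nabla_xf\big(x_t(0);\theta_{t\mid t-W}\big)\Big],\qquad1\le t<T.
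\end{equation}
Following \cite{besbes}, we measure the variation of the environment by $V_T=\sum_{t=2}^T\sup_{x\in\X}|f(x;\theta_t)-f(x;\theta_{t-1})|$. For this example only, we add the assumption that \cite{lili} uses for its own oracle.

\begin{assumption}\label{ass:extra}
There are $G,\beta\ge0$ with $\|\nabla_xf(x;\theta)\|\le G$ and $0\le d(x,x')\le\frac\beta2\|x-x'\|^2$ for all $x,x'\in\X$ and $\theta\in\Theta$.
\end{assumption}

\begin{corollary}[RHIG with OGD initialization]\label{cor:ogd}
Under Assumptions~\ref{ass:convex}--\ref{ass:extra}, with the oracle \eqref{eq:ogd}, the bound \eqref{eq:new} holds with
\[
\Reg(\phi)\le\Big(1+\frac{4\beta}\alpha\Big)\Big[\frac{l_f}\alpha\Big(\frac{G^2}{2\alpha}+2V_T\Big)+\frac{h^2}{2\alpha}\|\bm\delta(W)\|^2\Big].
\]
\end{corollary}

The regret of RHIG is then $O\big(\rho_\eta^W(1+V_T)+\sum_{k=1}^W\rho_\eta^{k-1}\|\bm\delta(k)\|^2\big)$. For comparison, \cite[Corollary~1]{lili} uses restarted OGD tuned to a known $V_T\in[1,T]$, and has $\sqrt{V_TT}\log(1+\sqrt{T/V_T})$ in place of $1+V_T$. Our deduction of linear dependence on $V_T$ from a contraction of function values follows \cite{zhao,kmd}, which treat problems without switching costs.

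\section{Stochastic Prediction Errors}\label{sec:stoch}

Theorem~\ref{thm:main} holds for each realization of the errors, so it can be averaged under any model. The model of \cite{chen2015}, which is also used in \cite{lili}, is
\begin{equation}\label{eq:model}
\delta_t(k)=\sum_{j=0}^{k-1}P(j)\,e_{t-j},\qquad1\le k\le t,
\end{equation}
where the $P(j)$ are fixed matrices and $e_1,\dots,e_T$ are independent, centered vectors with covariance $R_e$.

\begin{corollary}[Expected regret bound]\label{cor:stoch}
Under Assumptions~\ref{ass:convex}--\ref{ass:lip} and \eqref{eq:model}, for $0<\eta\le1/L$, $W\ge0$ and any $\phi$,
\[
\E[\Reg(\RHIG)]\le\rho_\eta^W\,\E[\Reg(\phi)]+\frac{h^2\|R_e\|_2}{2\alpha}\sum_{j=0}^{\min(W,T)-1}(T-j)\|P(j)\|_F^2\,(\rho_\eta^j-\rho_\eta^W).
\]
\end{corollary}

The corresponding bound \cite[Theorem~4]{lili} is stated for $\eta=1/L$ but is deduced there from \eqref{eq:old}, which is proved for $\eta=1/(2L)$. Corollary~\ref{cor:stoch} implies that bound at both stepsizes (Appendix~\ref{app:stoch}).

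\section{Conclusion}

The general regret bound for RHIG follows from a one-step contraction of the regret, and the only geometric input is the obtuse-angle property of projections. The argument gives smaller constants, and they are attained. A natural next question is whether accelerated receding horizon methods admit an equally short analysis under noisy predictions.

\appendix
\section*{Appendices}

Appendices~\ref{app:cost} and~\ref{app:main} contain the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:extra} proves the two supplementary claims of Section~\ref{sec:general}, and Appendix~\ref{app:stoch} treats stochastic errors.

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Let $\bm x,\bm y\in\X^T$, and put $u_t=y_t-x_t$ and $u_0=0$. The middle expression in \eqref{eq:twosided} is additive in $F$. The $t$-th stage cost contributes between $\frac\alpha2\|u_t\|^2$ and $\frac{l_f}2\|u_t\|^2$. The $t$-th switching cost contributes between $0$ and $\frac{l_d}2(\|u_t\|^2+\|u_{t-1}\|^2)$. Summing over $t$ gives the first claim.

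The $t$-th block of $\nabla_{\bm x}C(\bm x;\bm\theta)-\nabla_{\bm x}C(\bm x;\bm\theta')$ is $\nabla_xf(x_t;\theta_t)-\nabla_xf(x_t;\theta_t')$, of norm at most $h\|\theta_t-\theta_t'\|$. Squaring and summing gives the second claim.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A Supportive Lemma}

\begin{lemma}[One-step contraction]\label{lem:step}
Let $F$ be $\alpha$-strongly convex and $L$-smooth on a closed convex set $K$, and let $0<\eta\le1/L$. For $x,z\in K$ and any vector $\varepsilon$, the point $x^+=\Pi_K[x-\eta(\nabla F(x)+\varepsilon)]$ satisfies
\[
F(x^+)-F(z)\le(1-\alpha\eta)\big(F(x)-F(z)\big)+\frac\eta2\|\varepsilon\|^2.
\]
\end{lemma}

\begin{proof}
Put
\[
p=x-\eta\nabla F(x),\qquad q=p-\eta\varepsilon,\qquad y=x+\alpha\eta(z-x).
\]
Then $x^+=\Pi_K[q]$, and $y\in K$ because $0\le\alpha\eta\le1$. The optimality condition for the projection gives $\langle q-x^+,y-x^+\rangle\le0$. Hence
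\begin{equation}\label{eq:identity}
\|y-p\|^2+\|q-p\|^2-\|x^+-p\|^2=\|y+q-x^+-p\|^2-2\langle q-x^+,y-x^+\rangle\ge0,
\end{equation}
which is \eqref{eq:idea}. (To check the equality, move the origin to $x^+$ and expand.) The quadratic
\[
Q(u)=F(x)+\langle\nabla F(x),u-x\rangle+\frac1{2\eta}\|u-x\|^2
\]
equals $\frac1{2\eta}\|u-p\|^2$ plus a constant. Therefore
\begin{align*}
F(x^+)&\le Q(x^+)&&\text{by smoothness and }L\le1/\eta\\
&\le Q(y)+\frac\eta2\|\varepsilon\|^2&&\text{by \eqref{eq:identity}}\\
&=F(x)+\alpha\eta\Big[\langle\nabla F(x),z-x\rangle+\frac\alpha2\|z-x\|^2\Big]+\frac\eta2\|\varepsilon\|^2\\
&\le F(x)+\alpha\eta\big[F(z)-F(x)\big]+\frac\eta2\|\varepsilon\|^2&&\text{by strong convexity.}
\end{align*}
Subtracting $F(z)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R_k=C(\bm x(k);\bm\theta)-C(\bm x^*;\bm\theta)$. By Lemma~\ref{lem:cost}, step $k$ of \eqref{eq:pgd} is a projected gradient step on $C(\cdot\,;\bm\theta)$ whose gradient error has norm at most $h\|\bm\delta(W-k+1)\|$. Lemma~\ref{lem:step} with $z=\bm x^*$ gives
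\[
R_k\le\rho_\eta R_{k-1}+\frac{\eta h^2}2\|\bm\delta(W-k+1)\|^2,\qquad1\le k\le W.
\]
Unrolling from $R_W=\Reg(\RHIG)$ to $R_0=\Reg(\phi)$ yields \eqref{eq:new}.

For $\eta=\frac1{2L}$ we have $0\le\rho_\eta\le\rho$, $\frac{\eta h^2}2\le\zeta$ and $1\le\frac{2L}\alpha$. So the right side of \eqref{eq:new} is at most
\[
\frac{2L}\alpha\rho^W\Reg(\phi)+\zeta\sum_{k=1}^W\rho^{k-1}\|\bm\delta(k)\|^2.
\]
This equals the right side of \eqref{eq:old}, since the terms with $k>T$ have $\bm\delta(k)=\bm\delta(T)$ and form a geometric sum.\qed

\section{Proofs of Proposition~\ref{prop:tight} and Corollary~\ref{cor:ogd}}\label{app:extra}

\subsection{Proof of Proposition~\ref{prop:tight}}

Take $\X=\R^2$, $\Theta=\R$ and $x_0=0$. For $x=(a,b)$ and $x'=(a',b')$, let
\[
f(x;\theta)=\frac\alpha2a^2-h\theta a+\frac{l_f}2b^2,\qquad d(x,x')=\frac{l_d}4(b-b')^2.
\]
Assumptions~\ref{ass:convex}--\ref{ass:lip} hold with the given constants. Choose any $\bm\theta\ne0$, let $\theta_{t\mid s}=0$ for all $s<t$, and let $\phi$ always return $0$. Then $\bm\delta(k)=\bm\theta$ for $k\ge1$. Every predicted gradient vanishes at the origin, so $\bm x(k)=0$ for all $k$. The optimum is $x_t^*=(h\theta_t/\alpha,0)$, and thus
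\[
\Reg(\RHIG)=\Reg(\phi)=R:=\frac{h^2\|\bm\theta\|^2}{2\alpha}.
\]
The right side of \eqref{eq:new} is $\rho_\eta^WR+(1-\rho_\eta)R\sum_{k=1}^W\rho_\eta^{k-1}=R$.\qed

\subsection{Proof of Corollary~\ref{cor:ogd}}

Write $x_t=x_t(0)$ and $f_t=f(\cdot\,;\theta_t)$, and let $y_t$ minimize $f_t$ over $\X$. Define the nonnegative gaps and their sums
\[
r_t=f_t(x_t)-f_t(y_t),\qquad s_t=f_t(x_{t+1})-f_t(y_t),\qquad R=\sum_{t=1}^Tr_t,\qquad S=\sum_{t=1}^{T-1}s_t.
\]
Lemma~\ref{lem:step}, applied to $f_t$ with stepsize $1/l_f$, gives $s_t\le(1-\frac\alpha{l_f})r_t+\frac{h^2}{2l_f}\|\delta_t(W)\|^2$. Passing from $f_t$ to $f_{t+1}$ changes each value, and hence the minimum, by at most $\sup_\X|f_{t+1}-f_t|$. So $r_{t+1}\le s_t+2\sup_\X|f_{t+1}-f_t|$. By strong convexity, $r_1\le G\|y_1-x_1\|-\frac\alpha2\|y_1-x_1\|^2\le\frac{G^2}{2\alpha}$. Summing over $t$,
\[
S\le\Big(1-\frac\alpha{l_f}\Big)R+\frac{h^2}{2l_f}\|\bm\delta(W)\|^2,\qquad R\le\frac{G^2}{2\alpha}+2V_T+S.
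\]
Let $B$ be the square bracket in Corollary~\ref{cor:ogd}. Substituting the first inequality into the second gives $R\le B$. The first then gives $S\le(1-\frac\alpha{l_f})B+\frac\alpha{l_f}B=B$.

It remains to count the switching costs. Since $x_1=x_0$, we have $d(x_1,x_0)=0$. Strong convexity and the optimality of $y_t$ give $\frac\alpha2\|u-y_t\|^2\le f_t(u)-f_t(y_t)$ for $u\in\X$, so
\[
d(x_{t+1},x_t)\le\beta\big(\|x_{t+1}-y_t\|^2+\|x_t-y_t\|^2\big)\le\frac{2\beta}\alpha(s_t+r_t).
\]
Finally, $d\ge0$ implies $C(\bm x^*;\bm\theta)\ge\sum_tf_t(y_t)$. Hence $\Reg(\phi)\le R+\frac{2\beta}\alpha(R+S)\le(1+\frac{4\beta}\alpha)B$.\qed

\section{Stochastic Regret Analysis}\label{app:stoch}

\begin{proof}[Proof of Corollary~\ref{cor:stoch}]
The summands in \eqref{eq:model} are independent and centered, and $\delta_t(k)=\delta_t(t)$ for $k>t$. So for every $k\ge1$,
\[
\E\|\bm\delta(k)\|^2=\sum_{t=1}^T\sum_{j=0}^{\min(k,t)-1}\operatorname{tr}\big(P(j)R_eP(j)^\top\big)\le\|R_e\|_2\sum_{j=0}^{\min(k,T)-1}(T-j)\|P(j)\|_F^2.
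\]
Take expectations in \eqref{eq:new} and exchange the sums over $k$ and $j$. For $j<\min(W,T)$, the quantity $\|R_e\|_2(T-j)\|P(j)\|_F^2$ receives the weight
\[
\frac{\eta h^2}2\sum_{k=j+1}^W\rho_\eta^{k-1}=\frac{h^2}{2\alpha}(\rho_\eta^j-\rho_\eta^W).\qedhere
\]
\end{proof}

In \cite[Theorem~4]{lili} this weight is $\zeta\sum_{k=j+1}^W\rho^{k-1}$, and the coefficient of $\E[\Reg(\phi)]$ is $\frac{2L}\alpha\rho^W$. For $\frac1{4L}\le\eta\le\frac1L$ we have $\rho_\eta\le\rho$ and $\frac{\eta h^2}2\le\zeta$, so that bound follows throughout this range.

\end{document}
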